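# Limits of mean square disturbance sampling for value iteration under convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies discounted Markov decision processes whose value function is convex and Lipschitz in an $s$-dimensional disturbance. Replacing the disturbance by its local averages on $n$ components gives a fixed point below the value function. When the partition minimizes the mean square error, the worst error over all laws on $[0,1]^s$ is shown to have exact order $n^{-(s+2)/(s(s+1))}$. The main lower bound shows that no Bregman loss improves this order. The loss may come from any continuous strictly convex function and may depend on $n$, provided it is fixed before the decision problem. Smaller powers $q$ of the distance do improve it, and their exact orders are found for $s+q>2$. For bounded densities with sufficient polynomial decay, mean square sampling attains the best possible order $n^{-2/s}$ in every dimension.

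**Keywords.** Bregman loss, Convexity, Lower bounds, Markov decision processes, Optimal quantization

## 1. Introduction

Value iteration for a discounted Markov decision process [3] is usually carried out after the random disturbance has been replaced by one with finitely many values. Under convexity, a natural choice is to partition the disturbance space and use the local average on each component. Jensen's inequality then places the new fixed point below the value function. This idea appears in [10]. Yee studied its convergence, without rates, over finite [14] and infinite [15] horizons.

In [15, Section 4.2], local averages are recommended because they minimize the mean square error on a given partition. Choosing the partition by the same principle gives optimal quadratic quantization. This raises two questions:

- How far below the value function can the resulting fixed point lie?
- Local averages minimize every Bregman loss and, under mild regularity, only these losses [2]. Would another Bregman loss select better partitions?

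This paper answers both for value functions that are convex and $L$-Lipschitz in the disturbance. Let $s$ be the dimension of the disturbance, $n$ the number of components and $\beta$ the discount factor. The worst error of the fixed point is $L\beta/(1-\beta)$ times a quantity of the following order.

| Loss minimized by the partition | Disturbance laws | Order |
|---|---|---|
| Squared distance | All laws on $[0,1]^s$ | $n^{-\frac{s+2}{s(s+1)}}$ |
| Any strictly convex Bregman loss fixed before the problem | All laws on $[0,1]^s$ | At least $n^{-\frac{s+2}{s(s+1)}}$ |
| Distance to the power $q>0$, with $s+q>2$ | All laws on $[0,1]^s$ | $n^{-\frac{s+q}{s(s+q-1)}}$ |
| Squared distance | A fixed density bounded by $\Lambda(1+\lvert w\rvert)^{-\kappa}$, with $\kappa>s+2$ | $n^{-2/s}$ |

The second row is the main result. Its constant depends only on $s$, and the loss need not be smooth. Thus the mean square error is minimax, up to a constant, among strictly convex losses that justify local averages. It can still lose a power of $n$. For $s=1$ its worst order is $n^{-3/2}$, and a single Beta law already prevents the order $n^{-2}$.

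The classical bounds for quadratic quantization are $n^{-1/s}$ for Lipschitz integrands and $n^{-2/s}$ for integrands with Lipschitz gradient [7, 8]. The closest earlier work is by Lemaire, Montes and Pagès [12]. They obtain $n^{-2}$ for Lipschitz convex integrands in dimension one, under conditions on the density and on the support of the integrand's second derivative. The last row of the table holds in all dimensions and uniformly in the integrand.

Rates for partitions that minimize a Bregman loss are known when the error is measured by that same loss; see [5], and [11] for entropy. Here the value function is unknown when the partition is chosen, so the two differ. The upper estimates below use the local inequality of Graf, Luschgy and Pagès [8, 9]. The main lower bound adapts Macbeath regions [13, 6] to convex functions.

Section 2 reduces the problem to a Jensen gap. Section 3 proves the upper estimates and Section 4 shows that they are sharp. Section 5 treats all Bregman losses, Section 6 works out the Beta example, and Section 7 concludes.

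## 2. Problem setting

The model is that of [15]. The state $(p,z)$ has a component in a finite set $\mathbf P$ and a component in an open convex set $\mathbf Z$. The action set $\mathbf A$ is finite. The disturbance $W$ is integrable, with law $\mu$ on a closed convex set $\mathbf W\subseteq\mathbb R^s$. For $0<\beta<1$, put
$$
\mathcal K^a v(p,z)=\sum_{p'\in\mathbf P}\alpha^a_{p,p'}\,\mathbb E\,v(p',f(W,z)),\qquad
\mathcal Tv=\max_{a\in\mathbf A}\big(r(\cdot,\cdot,a)+\beta\mathcal K^av\big).
$$
Here $r$ is the reward, $f$ is the transition function and $\alpha^a_{p,p'}$ are transition probabilities.

A *partition* $\Pi$ always means a Borel partition of $\mathbf W$ with at most $n$ components. Let $W^\Pi$ be the conditional expectation of $W$ given the component containing it. Substituting $W^\Pi$ for $W$ defines $\mathcal K^{a,\Pi}$ and $\mathcal T^\Pi$.

**Assumption 1.** There are a measurable function $b\ge1$ and constants $c_r,c_b$ with $\beta c_b<1$ such that $|r|\le c_rb$, $\mathcal K^ab\le c_bb$ and $\mathcal K^{a,\Pi}b\le c_bb$ for all $a$.

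Both Bellman operators are then monotone contractions in the supremum norm weighted by $b$ [3, Section 7.3]. Denote their fixed points by $v^*$ and $v^\Pi$.

**Assumption 2.** For all $p$ and $z$, the function $w\mapsto v^*(p,f(w,z))$ is convex and $L$-Lipschitz.

For convex $h$, define
$$
J_h(\Pi)=\mathbb E\,h(W)-\mathbb E\,h(W^\Pi),\qquad
\Gamma(\mu,\Pi)=\sup\{J_h(\Pi):h\text{ convex and }1\text{-Lipschitz}\}.
$$
A Lipschitz convex function on $\mathbf W$ extends to $\mathbb R^s$ with the same constant, so the functions in the supremum are taken on $\mathbb R^s$.

**Lemma 1.** *Under Assumptions 1 and 2,*
$$0\le v^*-v^\Pi\le \frac{\beta L}{1-\beta}\,\Gamma(\mu,\Pi).$$
*Conversely, given $\mu$, $\beta$ and a convex $L$-Lipschitz function $h$, there is a problem satisfying both assumptions in which $v^*-v^\Pi\equiv\beta J_h(\Pi)/(1-\beta)$ for every $\Pi$.*

*Proof.* Assumption 2 gives $v^*-\beta L\Gamma\le\mathcal T^\Pi v^*\le v^*$. With $u=\beta L\Gamma/(1-\beta)$, it follows that $\mathcal T^\Pi(v^*-u)\ge v^*-u$. Iterating $\mathcal T^\Pi$ from $v^*$ and from $v^*-u$ proves the first claim.

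For the second, take one action, one discrete state, $\mathbf Z=\mathbb R^s$, $f(w,z)=w$ and reward $h(z)$. Assumption 1 holds with $b(z)=k+|z|$ for large $k$. The fixed points are $h+\frac{\beta}{1-\beta}\mathbb E\,h(W)$ and $h+\frac{\beta}{1-\beta}\mathbb E\,h(W^\Pi)$. ∎

The lower scheme in [15] also replaces convex functions of the state by minorants, such as maxima of tangents. Any resulting fixed point $v$ of finite weighted norm satisfies $v\le\mathcal T^\Pi v$, and hence $v\le v^\Pi$. Lower bounds on $v^*-v^\Pi$ therefore persist on every state grid.

The following standard estimate serves as a benchmark.

**Lemma 2.** *If $\mu$ has a bounded density, there is $c_\mu>0$ such that $\Gamma(\mu,\Pi)\ge c_\mu n^{-2/s}$ for all $n$ and $\Pi$.*

*Proof.* For differentiable convex $h$,
$$J_h(\Pi)=\mathbb E\big[h(W)-h(W^\Pi)-\nabla h(W^\Pi)\cdot(W-W^\Pi)\big].\tag{1}$$
Take $h(w)=\sqrt{1+|w|^2}$ and fix a ball of probability at least $1/2$. For $W$ in this ball, the integrand is at least $c\min(|W-W^\Pi|^2,1)$. For small $c'$, the balls of radius $c'n^{-1/s}$ about the values of $W^\Pi$ have total probability at most $1/4$. ∎

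The integrand in (1) is the Bregman loss generated by $h$. Choosing the partition by a Bregman loss therefore means minimizing $J_\varphi$ for some convex $\varphi$. The mean square error is the case $\varphi(w)=|w|^2$.

## 3. Convergence rates

Let $q>0$ and suppose that $\mu$ has a finite $q$-th moment. In this section and the next, $c$ and $C$ denote positive constants depending only on $s$ and $q$, unless stated otherwise.

**Definition 1.** Let $e_n$ be the minimum of $\int\operatorname{dist}(w,\Theta)^q\,d\mu$ over sets $\Theta$ of at most $n$ points. Fix a minimizer $\Theta$ and write $D(w)=\operatorname{dist}(w,\Theta)$. A partition $(P_\theta)_{\theta\in\Theta}$ is *$q$-optimal* if $|w-\theta|=D(w)$ for $\mu$-almost every $w\in P_\theta$.

The sampling uses local averages for every $q$. Minimizing $\mathbb E|W-W^\Pi|^2$ gives exactly the samplings of the $2$-optimal partitions [7].

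### 3.1. Local estimates

The next inequality is essentially that of [8, 9]. The short proof given here uses a swap argument familiar from local search [1].

**Lemma 3.** *For $n\ge2$ and $x\in\mathbb R^s$,*
$$D(x)^q\,\mu\big(B(x,D(x)/4)\big)\le Ce_{\lfloor n/2\rfloor}/n.$$

*Proof.* Suppose that deleting some point of $\Theta$ raises the cost by $E$. Insert $x$ in its place. On $B(x,D(x)/4)$, the insertion lowers the distance from at least $3D(x)/4$ to at most $D(x)/4$. Optimality gives
$$4^{-q}(3^q-1)\,D(x)^q\,\mu\big(B(x,D(x)/4)\big)\le E.\tag{2}$$
If $|\Theta|<n$, no deletion is needed and (2) holds with $E=0$.

Otherwise, let $\Theta'$ attain $e_{\lfloor n/2\rfloor}$. For each point of $\Theta'$, mark a nearest point of $\Theta$. The distance from $w$ to the marked set is at most $D(w)+2\operatorname{dist}(w,\Theta')$, whose $q$-th power has integral at most $Ce_{\lfloor n/2\rfloor}$. At least $n/2$ points are unmarked, so the component of one of them contributes at most $Ce_{\lfloor n/2\rfloor}/n$ to this integral. Delete that point. ∎

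Write $\Delta_vh(x)=h(x+v)+h(x-v)-2h(x)$. For convex $h$, this is nonnegative, even and convex in $v$. Two further facts will be used repeatedly. If $\ell$ is a supporting affine function of $h$ at $x$, then
$$0\le(h-\ell)(x+v)\le\Delta_vh(x).\tag{3}$$
Also, the identity $\Delta_{2v}h(x)=\Delta_vh(x+v)+2\Delta_vh(x)+\Delta_vh(x-v)$ gives
$$\Delta_vh(x+v)\le\Delta_{2v}h(x).\tag{4}$$

Fix a convex $1$-Lipschitz function $h$ and put $\omega_\rho(x)=\max_{|v|\le\rho}\Delta_vh(x)$. This function is of first order pointwise but of second order on average, as with the interpolation error in [4, Lemma 2.4].

**Lemma 4.** *It holds that $\omega_\rho\le2\rho$ and $\int_{[-R,R]^s}\omega_\rho\,dx\le C\rho^2R^{s-1}$. If $|x-y|\le\rho$, then $\omega_\rho(x)\le2\omega_{2\rho}(y)$.*

*Proof.* The first bound is the Lipschitz condition. The ball of radius $\rho$ lies in the convex hull of the vectors of length $\sqrt s\rho$ along the coordinate axes. So $\omega_\rho$ is at most the sum of the $s$ corresponding second differences. A convex $1$-Lipschitz function $g$ on $\mathbb R$ satisfies $\int\Delta_ug\le2u^2$, and Fubini's theorem gives the second bound.

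For the last claim, subtract a supporting affine function at $y$. By (3), the result lies between $0$ and $\omega_{2\rho}(y)$ within distance $2\rho$ of $y$. ∎

**Lemma 5.** *Let $s+q>2$ and let $\Pi$ be $q$-optimal. Then*
$$J_h(\Pi)\le\int\omega_{2D(w)}(w)\,d\mu(w).$$
*Suppose also that $D(x)^q\mu(B(x,D(x)/4))\le\lambda$ for all $x$, and that $D\le R$ on a Borel set $S\subseteq[-R,R]^s$. Then for every $t>0$,*
$$\int_S\omega_{2D(w)}(w)\,d\mu\le\int_S\omega_{2t}\,d\mu+C\lambda R^{s-1}t^{2-s-q}.\tag{5}$$

*Proof.* Let $\ell_\theta$ support $h$ at $\theta$. Since $h\ge\ell_\theta$ at the local average, $P_\theta$ contributes at most $\int_{P_\theta}(h-\ell_\theta)\,d\mu$ to $J_h(\Pi)$. By (3) and (4),
$$(h-\ell_\theta)(w)\le\Delta_{w-\theta}h(\theta)\le\Delta_{2(\theta-w)}h(w).$$
This proves the first claim.

For $\rho=t,2t,4t,\dots$, let $S_\rho=\{w\in S:\rho<D(w)\le2\rho\}$. This set is empty unless $\rho<R$. Averaging the last inequality of Lemma 4 over $y\in B(w,\rho/8)$ gives
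$$\int_{S_\rho}\omega_{4\rho}\,d\mu\le C\rho^{-s}\int_{[-2R,2R]^s}\omega_{8\rho}(y)\,\mu\big(S_\rho\cap B(y,\rho/8)\big)\,dy.$$
If $B(y,\rho/8)$ contains a point $w\in S_\rho$, it lies in $B(w,D(w)/4)$ and has mass at most $\lambda\rho^{-q}$. By Lemma 4, the right side is at most $C\lambda R^{s-1}\rho^{2-s-q}$. These terms form a convergent geometric series because $s+q>2$. ∎

### 3.2. Compact and unbounded disturbances

Let $\Lambda\ge1$. For $0\le\sigma<1$, let $\mathcal L(\sigma,\Lambda)$ consist of the laws on $[0,1]^s$ whose density has $L^{1/\sigma}$ norm at most $\Lambda$. Let $\mathcal L(1,\Lambda)$ consist of all laws on $[0,1]^s$. Put
$$\alpha(q,\sigma)=\frac{(s+q)(2-\sigma)}{s(s+q-\sigma)}.$$
In particular, $\alpha(q,0)=2/s$ and $\alpha(2,1)=\frac{s+2}{s(s+1)}$.

**Theorem 1.** *Let $s+q>2$ and $\mu\in\mathcal L(\sigma,\Lambda)$. Every $q$-optimal partition satisfies*
$$\Gamma(\mu,\Pi)\le C\Lambda n^{-\alpha(q,\sigma)}.$$

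*Proof.* The case $n=1$ is trivial. A uniform grid shows that $e_k\le Ck^{-q/s}$, so Lemma 3 allows $\lambda=Cn^{-1-q/s}$. Since $D$ is $1$-Lipschitz and $\int D^q\,d\mu\le C$, it holds that $D\le C$ on the cube.

Hölder's inequality and Lemma 4 give
$$\int\omega_{2t}\,d\mu\le C\Lambda\,t^\sigma(t^2)^{1-\sigma}=C\Lambda t^{2-\sigma}.$$
For $\sigma=1$, only the pointwise bound is used. Now apply Lemma 5 with $t^{s+q-\sigma}=n^{-1-q/s}$. ∎

**Theorem 2.** *Suppose that $\mu$ has a density on $\mathbb R^s$ bounded by $\Lambda(1+|w|)^{-\kappa}$, where $\kappa>s+2$. With positive constants depending on $\mu$, every $2$-optimal partition satisfies*
$$c_\mu n^{-2/s}\le\Gamma(\mu,\Pi)\le C_\mu n^{-2/s}.$$

*Proof.* Constants in this proof may depend on $\mu$. The lower bound is Lemma 2, and for the upper bound assume $n\ge2$.

A law with a finite moment of order greater than two has $e_k\le Ck^{-2/s}$ [7, Theorem 6.2]. So Lemma 3 allows $\lambda=Cn^{-1-2/s}$. As before, $D(w)\le C(1+|w|)$.

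For $j\ge0$, apply (5) to $S=\{2^j\le1+|w|<2^{j+1}\}$ with $R=C2^j$ and $t=2^jn^{-1/s}$. The density on $S$ is at most $\Lambda2^{-j(s+2)}$, so this set contributes at most
$$C2^{j(s-1)}\big(2^{-j(s+2)}t^2+\lambda t^{-s}\big)\le C2^{-j}n^{-2/s}.$$
Sum over $j$. ∎

Theorem 2 covers all nondegenerate multivariate normal and lognormal laws.

## 4. Sharpness of the rates

The example below has many light clusters, which use up the available points, and a few heavy clusters on the kink of a put payoff.

**Theorem 3.** *Let $s+q>2$. There are $\Lambda_0$, $n_0$ and $c>0$, depending only on $s$ and $q$, with the following property. For $\sigma\in[0,1]$ and $n\ge n_0$, there is a law in $\mathcal L(\sigma,\Lambda_0)$ whose $q$-optimal partitions all satisfy*
$$J_h(\Pi)\ge cn^{-\alpha(q,\sigma)},\qquad h(w)=(\tfrac14-w_1)^+.$$

*Proof.* Put $\lambda=n^{-1-q/s}$, define $t$ by $t^{s+q-\sigma}=\lambda$, and let $N=\lceil t^{1-s}\rceil$. Since $(s-1)(s+q)<s(s+q-1)$, it holds that $N\le n/2$ for large $n$.

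For a small constant $c_0$, choose $n$ disjoint open balls $B(x_i,R_i)$ in the cube as follows. The $N$ *heavy* balls have radius $c_0t$ and centres on $\{w_1=1/4\}$. The others have radius $c_0n^{-1/s}$ and lie in $\{w_1>1/2\}$.

Fix $\xi>0$ with $2\xi^q<6^{-q}$. Spread mass $\lambda'R_i^{-q}$ uniformly over the *cluster* $B(x_i,\xi R_i)$, where $\lambda'$ makes the total mass one. The sum $\sum_iR_i^{-q}$ is comparable to $\lambda^{-1}(t^{1-\sigma}+1)$, so $c\lambda\le\lambda'\le C\lambda$. The density is at most $Ct^{-\sigma}$ on the heavy clusters, whose total volume is at most $Ct$. It is at most $C$ elsewhere. Hence the law lies in $\mathcal L(\sigma,\Lambda_0)$.

Let $g_i\le\xi^q\lambda'$ be the least cost of serving cluster $i$ by one point. Then $e_n\le\sum_ig_i$. Let $\Theta$ be optimal, and suppose that $k$ of the balls $B(x_i,R_i/3)$ miss $\Theta$. Each corresponding cluster costs at least $6^{-q}\lambda'$. Since $|\Theta|\le n$, at most $k$ of the balls $B(x_i,R_i)$ contain two or more points of $\Theta$. Every remaining cluster is served by a single point, because $1/3+\xi<1-\xi$. Therefore
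$$e_n\ge\sum_ig_i-2k\xi^q\lambda'+k6^{-q}\lambda',$$
which forces $k=0$.

So each component contains exactly one cluster, and its local average is $x_i$. A heavy cluster contributes at least $c\lambda t^{-q}\cdot t$ to $J_h(\Pi)$. The total is at least $c\lambda t^{2-s-q}=ct^{2-\sigma}=cn^{-\alpha(q,\sigma)}$. ∎

## 5. Lower bound for all Bregman losses

In this section, $\mathbf W=[0,1]^s$ with interior $\mathbf W^\circ$, and $\varphi$ is continuous and strictly convex on $\mathbf W$. Constants depend only on $s$. The volume of a set $S$ is written $|S|$.

The clusters of Section 4 must now be placed in the geometry of $\varphi$, which may vary with position, direction and scale. Separation is measured by
$$G(x,y)=\varphi(x)+\varphi(y)-2\varphi\big(\tfrac{x+y}2\big).$$

### 5.1. Forcing the partition

For a finite measure $\nu$ with mass $m>0$ and mean $\bar x$, put $J(\nu)=\int\varphi\,d\nu-m\varphi(\bar x)$, and put $J(0)=0$. By convexity, $J$ is nonnegative and superadditive. The quantity $J_\varphi(\Pi)$ is the sum of $J$ over the restrictions of $\mu$ to the components. Two atoms at $x$ and $y$, each of mass at least $m$, together have $J\ge mG(x,y)$.

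**Lemma 6.** *Let $\mu$ be supported on $n$ disjoint groups, each consisting of one or two atoms. Suppose that for some $\lambda>0$ each group has $J\le\lambda/8$, while any two atoms from different groups have $J\ge\lambda$. Then every partition minimizing $J_\varphi$ divides the atoms into exactly these groups.*

*Proof.* Call a component *mixed* if it meets $j\ge2$ groups, and let $I$ be the sum of these numbers $j$. By superadditivity, such a component costs at least $\lfloor j/2\rfloor\lambda\ge j\lambda/3$.

At most $I$ groups meet a mixed component. Each other group occupies one or two components of its own. Since there are $n$ groups and at most $n$ components, at most $I$ of them occupy two. Thus all but at most $2I$ groups are kept intact and alone.

The cost of the partition therefore exceeds that of the given grouping by at least $I\lambda/3-2I\lambda/8$. A minimizer must have $I=0$. ∎

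### 5.2. Regions of small curvature

For $x\in\mathbf W^\circ$ and $\eta,\tau>0$, define
$$M_\eta(x)=\{v:x\pm v\in\mathbf W,\ \Delta_v\varphi(x)\le\eta\},\qquad
\Phi(\eta,\tau)=\big|\{x\in\mathbf W^\circ:|M_\eta(x)|\ge\tau\}\big|.$$
Each $M_\eta(x)$ is a symmetric convex body. For $k\ge1$, convexity gives
$$M_{k\eta}(x)\subseteq kM_\eta(x),\qquad\text{and so}\qquad\Phi(k\eta,k^s\tau)\le\Phi(\eta,\tau).\tag{6}$$

The first two parts of the next lemma are analogues of standard properties of Macbeath regions [13, 6]. The third improves the linear scaling in (6) to quadratic scaling on a set of comparable volume.

**Lemma 7.** *Put $C_0=146^s$.*

1. *If $y\in x+\frac12M_\eta(x)$, then $\frac14M_\eta(x)\subseteq M_\eta(y)\subseteq4M_\eta(x)$.*
2. *There is a compact set $H(\eta,\tau)$ of volume at most $C_0\Phi(\eta,4^{-s}\tau)$ with the following property. If $x,y\in\mathbf W^\circ$ are not both in $H(\eta,\tau)$ and $G(x,y)\le4\eta$, then $|M_\eta(\frac{x+y}2)|<\tau$.*
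3. *For $0<\zeta\le1$, it holds that $\Phi(\zeta^2\eta,c\zeta^s\tau)\ge c\,\Phi(\eta,\tau)$.*

*Proof.* 1) Write $M=M_\eta(x)$. Subtract a supporting affine function at $x$. Then $\varphi\ge0$, $\varphi(x)=0$, $\varphi\le\eta$ on $x+M$, and $\varphi(y)\le\eta/2$. For $v\in\frac12M$, it follows that $\Delta_v\varphi(y)\le2\eta$. Now (6) gives the first inclusion.

For $v\in M_\eta(y)$, write
$$x\pm\tfrac23v=\tfrac23(y\pm v)+\tfrac13(3x-2y),\qquad 3x-2y\in x+M.$$
Convexity gives $\Delta_{2v/3}\varphi(x)\le\frac23(\eta+2\varphi(y))+\frac23\eta\le2\eta$. Hence $v\in3M$.

2) Let $U=\{z:|M_\eta(z)|\ge\tau\}$. Choose a maximal family $z_j\in U$ for which the sets $z_j+\frac12M_j$ are disjoint, where $M_j=M_\eta(z_j)$. The family is finite by volume.

For $z\in U$, the set $z+\frac12M_\eta(z)$ meets some $z_j+\frac12M_j$. Part 1 gives $M_\eta(z)\subseteq16M_j$, and hence $z+4M_\eta(z)\subseteq z_j+73M_j$. Put $H(\eta,\tau)=\bigcup_j(z_j+73M_j)$. By part 1 again,
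$$|U|\le|H(\eta,\tau)|\le C_0\sum_j|\tfrac12M_j|\le C_0\Phi(\eta,4^{-s}\tau).\tag{7}$$
If $G(x,y)\le4\eta$ and $z=(x+y)/2$, then (6) puts both $x$ and $y$ in $z+4M_\eta(z)$. So $z\in U$ would put both in $H(\eta,\tau)$.

3) Fix $j$ and subtract an affine function so that $0\le\varphi\le\eta$ on $z_j+M_j$. Take $0\ne v\in\frac14M_j$ and a line $u\mapsto y+uv$ meeting $z_j+\frac12M_j$ in a parameter interval $I$.

The function $g(u)=\varphi(y+uv)$ takes values in $[0,\eta]$ on $I+[-2,2]$. Thus $|g'|\le\eta$ on $I+[-1,1]$, and $\int_I\Delta_\zeta g\le2\zeta^2\eta$. The same line meets $z_j+M_j$ in a parameter interval of length at least $4$. Fubini's theorem gives
$$\int_{z_j+\frac12M_j}\Delta_{\zeta v}\varphi(y)\,dy\le\tfrac12\zeta^2\eta\,|M_j|.$$

Average over $v$ and apply Markov's inequality twice. For at least half of the $y\in z_j+\frac12M_j$, at least half of the $v\in\frac14M_j$ satisfy $\Delta_{\zeta v}\varphi(y)\le2^{s+1}\zeta^2\eta$. By (6), these $y$ have $|M_{\zeta^2\eta}(y)|\ge c\zeta^s\tau$. Sum over $j$ and use (7). ∎

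**Lemma 8.** *Let $x,y\in\mathbf W^\circ$ and $z=(x+y)/2$.*

1. *If $G(x,y)\le4\eta$, then $M_\eta(x)\subseteq9M_\eta(z)$ and $y-x\in8M_\eta(z)$.*
2. *If $u\in\frac12M_\eta(x)$ and $u'\in\frac12M_\eta(y)$, then $G(x,y)\le2G(x+u,y+u')+2\eta$.*

*Proof.* For $v\in M_\eta(x)$, convexity gives $\Delta_{v/2}\varphi(z)\le\frac12\Delta_v\varphi(x)+G(x,y)\le\frac92\eta$. Both claims in part 1 now follow from (6).

For part 2, subtract a supporting affine function at the midpoint of $x+u$ and $y+u'$. Then $\varphi\ge0$ and $G(x+u,y+u')=\varphi(x+u)+\varphi(y+u')$. By (4), $\varphi(x)\le2\varphi(x+u)+\eta$, and similarly for $y$. Finally, $G(x,y)\le\varphi(x)+\varphi(y)$. ∎

### 5.3. Construction of the law

**Theorem 4.** *There are $c>0$ and $n_0$, depending only on $s$, with the following property. Let $n\ge n_0$ and let $\varphi$ be continuous and strictly convex on $[0,1]^s$. Then there are a law on $[0,1]^s$ with at most $2n$ atoms and a put payoff $h(w)=(K-w_i)^+$ such that every partition minimizing $J_\varphi$ satisfies*
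$$J_h(\Pi)\ge c\,n^{-\frac{s+2}{s(s+1)}}.$$

*Proof.* Put $\zeta=n^{-1/(s(s+1))}$ and $t=\zeta n^{-1/s}$. Then $t$ is the required order, and
$$t^{1-s}=\zeta^2n.\tag{8}$$
The law will consist of light single atoms, separated at a level $\varepsilon$, and heavy pairs, separated at a smaller level $\eta$.

*Step 1: the level $\varepsilon$.* Put $\tau_0=32^{-s}/(64n)$. By strict convexity and compactness, $\Phi(\varepsilon,\tau_0)=0$ for small $\varepsilon$. For large $\varepsilon$, the points of $[1/4,3/4]^s$ show that $\Phi(\varepsilon,\tau_0)\ge2^{-s}$. So there is $\varepsilon$ with
$$\Phi(\varepsilon,\tau_0)\le\frac1{2C_0}<\Phi(2\varepsilon,\tau_0).$$

The set $Y=\mathbf W^\circ\setminus H(\varepsilon,4^s\tau_0)$ has volume at least $1/2$. For $x\in\mathbf W^\circ$, put
$$E(x)=\{y\in Y:G(x,y)\le4\varepsilon\}.$$
If $y\in E(x)$, write $x=z-v$ and $y=z+v$. Then $v\in4M_\varepsilon(z)$, and $|M_\varepsilon(z)|<4^s\tau_0$ by Lemma 7. This change of variables has Jacobian $2^s$, so
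$$\int_{\mathbf W^\circ}|E(x)|\,dx\le32^s\tau_0=\frac1{64n}.\tag{9}$$

*Step 2: the level $\eta$.* Put $\eta_0=2\zeta^2\varepsilon$, which lies between $\varepsilon/n$ and $\varepsilon$ for large $n$. Lemma 7(3) gives $\Phi(\eta_0,\tau)\ge c$, where $\tau$ is a small constant multiple of $t^s$.

Among the numbers $\eta_0,\eta_0/2,\eta_0/4,\dots$ that are at least $\varepsilon/n$, choose $\eta$ to maximize $\Phi(\eta,\tau)/\eta$. Then
$$\rho:=\Phi(\eta,\tau)\ge\frac{c\,\eta}{\zeta^2\varepsilon}.\tag{10}$$
By (9) and Markov's inequality, the set
$$X=\Big\{x\in\mathbf W^\circ:|M_\eta(x)|\ge\tau,\ |E(x)|\le\frac1{16n\rho}\Big\}$$
has volume at least $3\rho/4$.

Put $\ell=\tau^{1/s}/16$. A symmetric convex body of volume at least $\tau$ contains a vector with a coordinate at least $\tau^{1/s}/2$. So for each $x\in X$ there is $u(x)\in\frac18M_\eta(x)$ with a coordinate at least $\ell$.

*Step 3: the pairs.* The claim is that, for a constant $c_1\le1$, there are $N=\lceil c_1n\eta/\varepsilon\rceil$ points of $X$, an index $i$ and a number $K$ such that
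$$G(x,x')>4\eta\ \text{ for distinct chosen points},\qquad u_i(x)\ge\ell,\qquad|x_i-K|\le\ell/2.\tag{11}$$

Let $Q$ be the least power of two with $Q\ge4C_0$, and require $c_1\le1/Q$. If $\eta<Q\varepsilon/n$, then $N=1$ and any point of $X$ will do.

Otherwise, $\eta/Q$ was a candidate in Step 2. Maximality and (6) give
$$\Phi(\eta,Q^s\tau)\le\Phi(\eta/Q,\tau)\le\rho/Q.$$
Hence $X'=X\setminus H(\eta,(4Q)^s\tau)$ has volume at least $\rho/2$.

Let $x\in X'$, let $y\in\mathbf W^\circ$ satisfy $G(x,y)\le4\eta$, and let $z$ be their midpoint. Lemmas 7 and 8 give $M_\eta(x)\subseteq9M_\eta(z)$ and
$$\tau\le|M_\eta(x)|\le|9M_\eta(z)|\le C\tau.$$
If two symmetric convex bodies are nested and have comparable volumes, the larger lies in a bounded dilate of the smaller. To see this, put the smaller between the balls of radii $1$ and $\sqrt s$ by John's theorem. A distant point of the larger would then span too much volume with the unit ball.

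Thus $y-x\in8M_\eta(z)\subseteq CM_\eta(x)$. For each $x\in X'$, the set of such $y$ therefore has volume at most $C\tau$. Greedy selection gives at least $c\rho t^{-s}$ points of $X'$ with pairwise $G>4\eta$.

Sort these points by an index $i$ with $u_i(x)\ge\ell$, and then by intervals of length $\ell$ containing $x_i$. By (8) and (10), one class has at least
$$c\rho t^{1-s}=c\rho\zeta^2n\ge c_1n\eta/\varepsilon$$
members, provided $c_1$ is small enough. Taking $K$ to be the midpoint of its interval proves (11).

*Step 4: the single atoms.* Since $n\eta/\varepsilon\ge1$, it holds that $N\le2n\eta/\varepsilon\le4\zeta^2n$. By (10), the sets $E(x)$ of the $N$ chosen points have total volume at most
$$\frac N{16n\rho}\le\frac{\eta}{8\varepsilon\rho}\le C\zeta^2.$$
For $n\ge n_0$, this volume is at most $1/8$ and $N\le n/2$.

Remove these sets from $Y$. Also remove the points $y$ with $|E(y)|>1/(8n)$, which by (9) have volume at most $1/8$. Volume at least $1/4$ remains. Choose $n-N$ points from it in succession, removing $E(y)$ after each choice. Each of these points has $G>4\varepsilon$ with every other one, and with every point from Step 3.

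*Step 5: the law.* For each $x$ from Step 3, form a group of two atoms at $x\pm u(x)$, each of mass $\lambda/\eta$. Give each point from Step 4 mass $\lambda/\varepsilon$ and a group of its own. The total mass is one when
$$\frac1\lambda=\frac{2N}\eta+\frac{n-N}\varepsilon,\qquad\text{so that}\qquad\lambda\ge\frac{\varepsilon}{5n}.$$

Each pair has $J\le\lambda/8$ because $u(x)\in\frac18M_\eta(x)$. By Lemma 8(2), atoms of different pairs have $G>\eta$. The same lemma and $\eta\le\varepsilon$ show that a single atom has $G>\varepsilon$ with every other atom. In both cases the two atoms have $J\ge\lambda$. By Lemma 6, every minimizer keeps each pair together and alone.

For $h(w)=(K-w_i)^+$, (11) gives $\Delta_{u(x)}h(x)=u_i(x)-|x_i-K|\ge\ell/2$. Therefore
$$J_h(\Pi)\ge N\,\frac\lambda\eta\,\frac\ell2\ge\frac{c_1\ell}{10}\ge ct.\qquad∎$$

**Theorem 5.** *Let $\mathbf W=[0,1]^s$, $n\ge n_0$, $L>0$ and $0<\beta<1$. Put*
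$$\mathcal E_n=\frac{L\beta}{1-\beta}\,n^{-\frac{s+2}{s(s+1)}}.$$

- *Under Assumptions 1 and 2, a partition minimizing the mean square error gives $0\le v^*-v^\Pi\le C\mathcal E_n$.*
- *For every continuous strictly convex $\varphi$ on $\mathbf W$, there is a problem satisfying these assumptions in which every partition minimizing $J_\varphi$ gives $v^*-v^\Pi\ge c\,\mathcal E_n$ at every state.*

*Proof.* Combine Lemma 1 with Theorem 1 for $q=2$ and $\sigma=1$, and with Theorem 4 for the reward $Lh$. ∎

## 6. A Beta disturbance

The laws in Theorems 3 and 4 depend on $n$. This section gives one law on which mean square sampling loses a power of $n$ along the whole sequence.

Fix $0<\gamma<1$ and let $\mu$ have density $\gamma w_1^{\gamma-1}$ on $[0,1]^s$. Constants may now depend on $s$ and $\gamma$. Put
$$t=n^{-\frac{s+2}{s(s+1+\gamma)}},\qquad\lambda=n^{-1-2/s}=t^{s+1+\gamma}.$$

**Theorem 6.** *For this law and all large $n$, every $2$-optimal partition satisfies*
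$$ct^{1+\gamma}\le\Gamma(\mu,\Pi)\le Ct^{1+\gamma}.$$
*For $0<\xi\le1$, the fixed function $h(w)=\frac12w_1^{1+\xi}$ has $J_h(\Pi)\ge c\,\xi\,t^{1+\gamma+\xi}$. In contrast, a product partition attains $\Gamma\le Cn^{-2/s}$.*

*Proof.* Splitting the cube at $w_1=t$, Lemma 4 gives $\int\omega_{2t}\,d\mu\le Ct^{1+\gamma}$. Since $\lambda t^{-s}=t^{1+\gamma}$, Lemmas 3 and 5 give the upper bound.

For a law with a density, an optimal set $\Theta$ has $n$ points and each is the local average of its component [7, Section 4]. Deleting $\theta$ and assigning its component to $\theta'$ therefore raises the cost by $\mu(P_\theta)|\theta-\theta'|^2$. Some $x$ in the cube has $D(x)\ge cn^{-1/s}$, and the density is at least $\gamma$. So (2) gives
$$\mu(P_\theta)\,|\theta-\theta'|^2\ge c\lambda\qquad(\theta\ne\theta').\tag{12}$$

Lemma 3 gives $D(x)^{s+2}(x_1+D(x))^{\gamma-1}\le C\lambda$ at points of the cube with $D(x)>0$. It follows that $D(x)\le Ct+x_1/2$.

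Consider a closed nearest-point region $V_\theta$ in the cube that meets the face $\{w_1=0\}$. Then $\theta_1\le Ct$, and every $x\in V_\theta$ satisfies
$$|x-\theta|\le Ct+\tfrac12(\theta_1+|x-\theta|).$$
So $V_\theta$ has diameter at most $Ct$, lies in a strip $\{w_1\le C_1t\}$ and has mass at most $Ct^{s-1+\gamma}$. By (12), it contains the part of $B(\theta,ct)$ inside the cube. The density there is at least $ct^{\gamma-1}$, and hence
$$\int_{V_\theta}(w_1-\theta_1)^2\,d\mu\ge ct^{s+1+\gamma}.$$

At least $ct^{1-s}$ such regions are needed to cover the face. By (1), a continuously differentiable convex function of $w_1$ with second derivative at least $k$ on $(0,C_1t)$ therefore has Jensen gap at least $ckt^{2+\gamma}$. The average of the puts $(K-w_1)^+$ over $K\in(0,C_1t)$ allows $k=1/(C_1t)$. The function $\frac12w_1^{1+\xi}$ allows $k=c\xi t^{\xi-1}$. This proves both lower bounds.

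Finally, put $m=\lfloor n^{1/s}/2\rfloor$. Cut each axis at the multiples of $1/m$ and at the $m$-quantiles of its marginal. The product partition has at most $n$ components, and each interval has length and mass at most $1/m$.

In one variable, the Jensen gap on an interval is at most its mass times its length times the increase of the derivative across it. The total is therefore at most $2/m^2$ for a convex $1$-Lipschitz function. The coordinates are independent, so replacing them one at a time gives $\Gamma\le2s/m^2$. ∎

The exponent of $t^{1+\gamma}$ is $\frac{(s+2)(1+\gamma)}{s(s+1+\gamma)}$. It is smaller than $2/s$ and tends to the worst case exponent as $\gamma\downarrow0$. For example, let $s=1$ and let $W$ be the square of a uniform variable on $[0,1]$. Mean square sampling then gives order $n^{-9/5}$, while the elementary partition above gives $n^{-2}$.

## 7. Final thoughts

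For general laws on a cube, replacing the square by another strictly convex Bregman loss cannot improve the worst order of the lower bounding fixed point. Lowering the power of the distance can. As $q$ decreases to $\max(0,2-s)$, the exponent $\alpha(q,1)$ increases to $2$ for $s=1$ and to $1/(s-1)$ for $s\ge2$. It therefore approaches the benchmark $2/s$ exactly when $s\le2$.

Theorem 4 does not cover losses chosen with knowledge of the law or of the value function. The results also concern exact minimizers, and make no claim about the local minima found by Lloyd's algorithm.
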